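\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{The Distributional Limits of Linear Singularly Perturbed Systems
with Time-Varying Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n$-dimensional system $N_i(t)\dot x=x+f$ is considered on a finite
interval with smooth inputs. The nonsingular matrices $N_i(t)$ tend to a
constant matrix $N$ in $C^k$, where $1\le k\le\infty$. All distributional
limits of the solution operators are determined. If $k=\infty$, or if zero is
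at most a simple eigenvalue of $N$, the only limit is the solution operator of
the reduced system. In every other case the limits are exactly the continuous
causal linear systems that preserve equilibria and have Hankel rank at most
$n$, a set that does not depend on $N$. For nilpotent $N$, requiring negative
real eigenvalues at every instant forces convergence to the reduced solution
when $n\le2$. When $n\ge3$ and $k$ is finite, it still allows every such system
of Hankel rank at most $n-1$ that ignores one direction of $\ker N$ in the
initial value.
\end{abstract}

\section{Introduction}

A singular linear system
\begin{equation}
E\dot x=Ax+Bu \label{sing}
\end{equation}
usually stands for a physical system in which some small masses, capacitances
or inductances have been set to zero. These parasitic quantities are seldom
known. The predictions of (\ref{sing}), including its impulses \cite{VLK}, can
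therefore be trusted only if they do not depend on how the parasitics tend to
zero. We ask when this is so if the parasitics may vary in time.

We study the perturbed problems
\begin{equation}
N_i(t)\dot x(t)=x(t)+f(t),\quad 0\le t\le T,\qquad x(0)=x_0, \label{pert}
\end{equation}
and the reduced problem
\begin{equation}
N\dot x(t)=x(t)+f(t),\quad 0\le t\le T,\qquad x(0)=x_0. \label{red}
\end{equation}
The matrices $N_i(t)\in\R^{n\times n}$ are nonsingular and tend to a constant
matrix $N$. System (\ref{sing}) takes this form when $A$ is nonsingular, and so
does the fast part of any regular system. We write $\nu(N)$ for the algebraic
multiplicity of the eigenvalue $0$, which is the number of fast modes. If
$N^q=0$, the distributional solution of (\ref{red}) is
\begin{equation}
x=-\sum_{j=0}^{q-1}N^jf^{(j)}
-\sum_{l=1}^{q-1}\delta^{(l-1)}N^l\Big\{x_0+\sum_{j=0}^{q-1}N^jf^{(j)}(0)\Big\}.
\label{formula}
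\end{equation}
For constant $N_i$, Cobb \cite{Cobb} (for $f=0$) and Yan \cite{Yan} proved a
uniqueness theorem: if the solutions of (\ref{pert}) converge as distributions,
their limit is (\ref{formula}). They also proved that convergent perturbations
exist. See \cite{Francis} for related results on the natural response.

Let now $N_i\to N$ in $C^k[0,T]$ with $1\le k\le\infty$, and require
convergence for all $x_0$ and all smooth $f$. We prove the following.
\begin{enumerate}
\item If $k=\infty$ or $\nu(N)\le1$, the limit is the solution of (\ref{red})
(Theorem \ref{thU}).
\item If $k<\infty$ and $\nu(N)\ge2$, the limit is subject only to the
restrictions that all systems (\ref{pert}) share. It must be continuous and
causal, preserve equilibria, and carry at most $n$ numbers from the past to the
future. Every linear system with these properties is a limit
(Theorem \ref{thMain}).
\item Let $N$ be nilpotent, and require all eigenvalues of every $N_i(t)$ to be
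real and negative. For $n\le2$ this guarantees convergence to (\ref{formula})
(Theorem \ref{thTwo}). For $n\ge3$ and $k<\infty$, a system as in item 2 is
still a limit if it carries at most $n-1$ numbers and ignores one direction of
$\ker N$ in $x_0$ (Theorem \ref{thNeg}).
\end{enumerate}
Thus, with two or more fast modes, closeness of finitely many derivatives of
the coefficients tells nothing about the limit. The class of inputs matters
here. Convergence for all $f\in C^k$ forces the expected limit for consistent
data (Theorem \ref{thCons}), and convergence for all $f\in C^{k+1}$ does not
(Example \ref{exExplicit}).

Distributional solutions of time-varying singular systems are studied in
\cite{RR}. Convergence of particular regularizations is analyzed in
\cite{Hanke} for time-varying systems of index two and three, and in \cite{CT}
for nonlinear systems of index one. Hazewinkel \cite{Haz} described the limits
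of time-invariant systems of fixed dimension. That fast oscillations can change
the limit of an ordinary differential equation is due to Kurzweil and
Jarn\'{\i}k \cite{KJ}, and Sussmann and Liu \cite{SL} used them to produce
prescribed limits. The oscillations in those works have large amplitude,
whereas ours are small in $C^k$. It is also well known that frozen-time
eigenvalues can mislead for stiff and singular systems \cite{Kreiss,GP}, and
the last step in the proof of Theorem \ref{thNeg} is of that type. We are not
aware of an earlier description of the set of limits of (\ref{pert}).

\section{Notations and Definitions}

Fix $T>0$. For functions on $[0,T]$, $\|\cdot\|_m$ denotes the $C^m$ norm. Let
$\mathcal C=C^\infty([0,T],\R^n)$, and let $\mathcal T$ consist of those
$\phi\in\mathcal C$ that vanish at $T$ with all derivatives. These are the
restrictions of the test functions on $\R$ supported in $(-\infty,T]$. They
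need not vanish at $0$, so they detect the boundary layer. Both spaces are
Fr\'echet spaces, and a distribution is an element of $\mathcal T'$. For a
function $x$ and a vector $c$ we put
\[
\langle x,\phi\rangle=\int_0^T\phi^\top x\,dt,\qquad
\langle\delta^{(j)}c,\phi\rangle=(-1)^j\phi^{(j)}(0)^\top c .
\]
The standard basis vectors are denoted by $e_j$.

\begin{definition}
Let $0\le k\le\infty$. A $C^k$-perturbation of $N$ is a sequence of smooth maps
$N_i:[0,T]\to GL_n(\R)$ with $\|N_i-N\|_j\to0$ for each finite $j\le k$. Let
$x_i=G_i(x_0,f)$ be the solution of (\ref{pert}). The perturbation is
convergent, with limit $G$, if
$\langle x_i,\phi\rangle\to\langle G(x_0,f),\phi\rangle$ for all $x_0\in\R^n$,
$f\in\mathcal C$ and $\phi\in\mathcal T$.
\end{definition}

The distributional solution $x=G_N(x_0,f)$ of (\ref{red}) is defined by
\begin{equation}
\langle x,\phi+N^\top\dot\phi\rangle=-\langle f,\phi\rangle-\phi(0)^\top Nx_0,
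\qquad\phi\in\mathcal T. \label{weak}
\end{equation}
The map $\phi\mapsto\phi+N^\top\dot\phi$ is an automorphism of $\mathcal T$. It
is inverted by a finite Neumann series on the nilpotent part of $N$, and by
solving a differential equation backward from $T$ on the nonsingular part. So
(\ref{weak}) has exactly one solution. For nilpotent $N$ it is (\ref{formula}).

\begin{definition}\label{defS}
A linear map $G:\R^{n'}\times\mathcal C\to\mathcal T'$ is a causal system with
memory at most $s$ if the following conditions hold.
\begin{enumerate}
\item[(i)] There are $C$ and $p$ such that
$|\langle G(v,f),\phi\rangle|\le C(|v|+\|f\|_p)\|\phi\|_p$.
\item[(ii)] If $0<\tau<T$, $\supp f\subset(\tau,T]$ and
$\supp\phi\subset[0,\tau)$, then $\langle G(0,f),\phi\rangle=0$.
\item[(iii)] If $0<\tau<T$, the bilinear form $\langle G(v,f),\phi\rangle$ in
$(v,f)$ and $\phi$, restricted to $\supp f\subset[0,\tau)$ and
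$\supp\phi\subset(\tau,T]$, has rank at most $s$.
\end{enumerate}
When $n'=n$, we say that $G$ preserves equilibria if $G(c,-c)=c$ for every
constant vector $c$.
\end{definition}

Condition (i) is continuity, and the rank in (iii) is the Hankel rank at time
$\tau$. For any linear map $G$, the least constant $C$ in (i) is denoted by
$[G]_p$.

\begin{lemma}\label{lemNec}
For a convergent perturbation, $\sup_i[G_i]_p<\infty$ for some $p$. Its limit
is a causal system with memory at most $n$ and preserves equilibria.
\end{lemma}

\begin{proof}
A pointwise bounded family of continuous bilinear forms on a product of two
Fr\'echet spaces is equicontinuous \cite[III.4--5]{Sch}. This gives the first
claim and (i). Each $G_i$ preserves equilibria and satisfies (ii). It satisfies
(iii) with $s=n$, because the restricted form depends on the data only through
$x_i(\tau)$. These properties pass to pointwise limits, since (iii) is the
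vanishing of determinants of size $n+1$.
\end{proof}

We shall often use the variables $y=x+f$, $g=\dot f$ and $y_0=x_0+f(0)$, in
which (\ref{pert}) reads
\begin{equation}
\dot y=N_i(t)^{-1}y+g,\qquad y(0)=y_0. \label{yform}
\end{equation}

\section{Uniqueness}

This section collects the cases in which the theorem of Cobb and Yan remains
true for time-varying perturbations.

\begin{lemma}\label{lemBound}
Fix $x_0$ and $f$. If $|\langle x_i,\phi\rangle|\le C\|\phi\|_p$ for all $i$
and $\phi$, and $\|N_i-N\|_{p+1}\to0$, then $x_i\to G_N(x_0,f)$.
\end{lemma}

\begin{proof}
Integration by parts in (\ref{pert}) gives
\[
\langle x_i,\phi+N^\top\dot\phi\rangle=-\langle f,\phi\rangle
-\phi(0)^\top N_i(0)x_0-\langle x_i,((N_i-N)^\top\phi)'\rangle .
\]
The last term tends to zero, and $\phi+N^\top\dot\phi$ runs through
$\mathcal T$.
\end{proof}

\begin{theorem}\label{thU}
Suppose that $k=\infty$, or that $k\ge1$ and $\nu(N)\le1$. Then every
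convergent $C^k$-perturbation of $N$ has the limit $G_N$.
\end{theorem}

\begin{proof}
For $k=\infty$, combine Lemmas \ref{lemNec} and \ref{lemBound}. In the other
case it suffices to show that $\|x_i\|_0$ is bounded. This is clear if
$\nu(N)=0$.

Let $\nu(N)=1$. After a change of basis, $N=\diag(N_{\rm s},0)$ with
$N_{\rm s}$ nonsingular. The spectral projection of a simple eigenvalue depends
smoothly on the matrix. So for large $i$,
\[
N_i=S_i\diag(N_{{\rm s},i},\mu_i)S_i^{-1},
\]
where $S_i\to I$, $N_{{\rm s},i}\to N_{\rm s}$ and $\mu_i\to0$ in $C^1$. The
real function $\mu_i$ has no zeros. With $w=S_i^{-1}x$, the homogeneous
equation becomes
\[
\dot w=\big(\diag(0,1/\mu_i)+B_i\big)w,\qquad \|B_i\|_0\le C .
\]

Suppose that $\mu_i>0$ along a subsequence. Take $f=0$ and $x_0=e_n$, and put
$W=w_n^2-\sum_{j<n}w_j^2$. Then $W(0)\to1$. For large $i$, as long as $W>0$,
\[
\dot W\ge(2/\mu_i-4C)w_n^2\ge W/\mu_i .
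\]
So $W$ stays positive, and $w_n\to+\infty$ uniformly on $[T/2,T]$. The last
component of $x_i$ is at least $w_n/2$. This contradicts convergence.

Hence $\mu_i<0$ for large $i$. Then $\frac{d}{dt}|w|^2\le2C|w|^2$, so the
forward transition matrices of (\ref{yform}) are uniformly bounded. Therefore
$x_i$ is bounded for all data.
\end{proof}

The limit $G_N$ is attained by $N_i=N-I/i$, for $i$ large. This is
\cite[Example 4.1]{Yan} on the nilpotent part of $N$, and continuous dependence
on the nonsingular part.

\begin{theorem}\label{thTwo}
Let $N$ be nilpotent and $n\le2$. If $\{N_i\}$ is a $C^1$-perturbation and all
eigenvalues of every $N_i(t)$ are real and negative, then $\{N_i\}$ is
convergent with limit $G_N$.
\end{theorem}

\begin{proof}
The case $n=1$ is contained in the last proof. For $n=2$, put
$\theta=-\frac12\operatorname{tr}N_i>0$ and $\Delta=\det N_i$, so that
$0<\Delta\le\theta^2$. Write $x=x_i$ and define
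\[
\eta=-(\theta I+N_i)x-(2\theta I+N_i)f .
\]
The Cayley--Hamilton identity $(2\theta I+N_i)N_i=-\Delta I$ and (\ref{pert})
give
\[
\dot x=\frac{\eta-\theta x}{\Delta},\qquad
\dot\eta=-\frac\theta\Delta\eta+\Big(\frac{\theta^2}\Delta-1\Big)x
-(\dot\theta I+\dot N_i)x-\tilde f,
\]
where $\tilde f=f+((2\theta I+N_i)f)'$ is bounded uniformly in $i$. Let
$W=|\eta|+\theta|x|$. Since $\theta^2/\Delta-1\ge0$, the terms containing
$1/\Delta$ cancel in the estimate of $\dot W$, and almost everywhere
\[
\dot W\le-\big(1-2|\dot\theta|-|\dot N_i|\big)|x|+|\tilde f| .
\]
As $W(0)$ is bounded and $W\ge0$, the integrals $\int_0^T|x_i|\,dt$ are
bounded. Lemma \ref{lemBound} applies with $p=0$.
\end{proof}

\begin{theorem}\label{thCons}
Let $k<\infty$, and let $\{N_i\}$ be a $C^k$-perturbation whose solutions
converge in $\mathcal T'$ for all $x_0$ and all $f\in C^k([0,T],\R^n)$. If
(\ref{red}) has a smooth classical solution $x$ for given data, then $x_i\to x$
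for these data.
\end{theorem}

\begin{proof}
We have $x-x_i=G_i(0,(N_i-N)\dot x)$ and $\|(N_i-N)\dot x\|_k\to0$. For fixed
$\phi$, the functionals $\langle G_i(0,\cdot),\phi\rangle$ are uniformly
bounded on $C^k$ by the Banach--Steinhaus theorem.
\end{proof}

\section{Convergence}

We now construct perturbations that converge to a prescribed system. A fast
oscillation of frequency $\omega$ stores two real numbers and is invisible to
test functions. A small, slow change of the coefficient can multiply its
amplitude by any power of $\omega$. A ripple of frequency $\omega$ in the
coefficient, too small to be seen in $C^k$, writes into the oscillation while
the amplitude is small and reads from it while the amplitude is large.

The first two lemmas reduce a general target to a system that writes and reads
at different times. The matrix factorization in the first proof is the standard
realization of a time-varying discrete system \cite{DV}.

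\begin{lemma}\label{lemDense}
Let $s\ge1$, and let $K:\R^s\times\mathcal C\to\mathcal T'$ be a causal system
with memory at most $s$ and $[K]_p<\infty$. Then $K$ is a limit, in the norm
$[\,\cdot\,]_{2p+3}$, of maps
\begin{equation}
(v,g)\mapsto\tilde P(t)\Big(v+\int_0^t\tilde Q(\sigma)g(\sigma)\,d\sigma\Big)
\label{sep}
\end{equation}
with smooth matrices $\tilde P$ and $\tilde Q$ of sizes $n\times s$ and
$s\times n$.
\end{lemma}

\begin{proof}
Put $d=2p+2$, and let $|v|+\|g\|_{d+1}\le1$ and $\|\phi\|_{d+1}\le1$. Call a
bilinear form \emph{atomic} if it is a finite sum
\begin{equation}
\sum_a\lambda_a(\phi)^\top\Big(v+\sum_{b:\ \sigma_b<\tau_a}\kappa_b(g)\Big).
\label{atom}
\end{equation}
Here the $\tau_a$ and $\sigma_b$ are distinct points of $(0,T)$, and the
vectors $\lambda_a(\phi),\kappa_b(g)\in\R^s$ depend linearly on the derivatives
of order at most $d$ of $\phi$ at $\tau_a$ and of $g$ at $\sigma_b$. Mollifying
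these point functionals turns (\ref{atom}) into a map (\ref{sep}), with
arbitrarily small error in $[\,\cdot\,]_{d+1}$. So it suffices to approximate
$K$ by atomic forms.

\emph{Step 1: discretization.} Let $h=T/\ell$ with $\ell$ a large integer. Take
a smooth $\chi$ supported in $[-\frac23,\frac23]$ whose integer translates sum
to $1$, and put $\chi_a(t)=\chi(t/h-a)$. Set $u_{-2}=(v,0)$, $u_{-1}=0$, and
$u_b=(0,\chi_bg)$ for $0\le b\le\ell$. Then
\[
\langle K(v,g),\phi\rangle
=\sum_{a=0}^{\ell}\sum_{b=-2}^{\ell}\langle Ku_b,\chi_a\phi\rangle .
\]
The terms with $b\ge a+2$ vanish by causality. We drop those with $a=\ell$. Put
\[
\tau_a=\frac{(a+1)T}{\ell+2},\qquad\sigma_b=\frac{(b+\frac52)T}{\ell+2}.
\]
These points lie within $O(h)$ of $ah$ and $bh$, and $\sigma_b<\tau_a$ exactly
when $a\ge b+2$.

In each remaining term, replace $\phi$ by its Taylor polynomial of degree $d$
at $\tau_a$. If $b\ge0$, also replace $g$ by its Taylor polynomial of degree
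$d$, taken at $\sigma_b$ when $a\ge b+2$ and at $\tau_a$ when $|a-b|\le1$.
After multiplication by the cutoff, each function has $C^p$ norm $O(h^{-p})$,
and each Taylor remainder has $C^p$ norm $O(h^{d+1-p})$. The latter bound also
holds for $\chi_\ell\phi$, because $\phi$ is flat at $T$. There are $O(h^{-2})$
terms, so the total error is $O(h^{d-1-2p})=O(h)$. From now on $h$ is fixed.

\emph{Step 2: the terms with $a\ge b+2$.} Their sum is
$\sum\Phi_a^\top K_{ab}\Gamma_b$ for certain matrices $K_{ab}$. Here $\Phi_a$
and $\Gamma_b$ are the vectors of Taylor coefficients, $\Gamma_{-2}=v$, and the
block $b=-1$ is empty. For $-2\le c\le\ell-3$, the block matrix
$(K_{ab})_{a\ge c+2,\,b\le c}$ has rank at most $s$. For $c\ge0$ this is
condition (iii) with $\tau=(c+1)h$, and for $c<0$ the matrix has only $s$
columns.

Let $V_c$ be its column space. The $b$th block column maps into $V_b$. Deleting
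the first block row maps $V_c$ into $V_{c+1}$. The $a$th block row is the first
block row of $V_{a-2}$. Embedding each $V_c$ in $\R^s$ and extending these maps
linearly, we obtain
\[
K_{ab}=C_aA_{a-3}\cdots A_bB_b ,
\]
where the $A_c$ and $B_{-2}$ are of size $s\times s$. An arbitrarily small
change makes these square matrices nonsingular. With
$X_c=A_{c-1}\cdots A_{-2}B_{-2}$, the product then equals
$(C_aX_{a-2})(X_b^{-1}B_b)$, and $X_{-2}^{-1}B_{-2}=I$. The resulting sum is
atomic.

\emph{Step 3: the terms with $|a-b|\le1$.} Their sum consists of finitely many
products $\alpha(\theta)\beta(\theta)$ with $\theta\in(0,T)$. Here $\alpha$ is
a multiple of a derivative of a component of $\phi$, and $\beta$ is a
derivative of a component of $g$, both of order at most $d$. By moving the
points slightly, we may assume that each product has its own point $\theta$,
different from those used in Step 2.

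For each product, add to the atomic form the inputs $\beta(\theta)e_1$ and
$-\beta(\theta+2\epsilon)e_1$, and the outputs $\alpha(\theta+\epsilon)e_1$ and
$-\alpha(\theta+3\epsilon)e_1$, each at the time where it is evaluated. The two
inputs sum to $O(\epsilon)$, and so do the two outputs. Hence their interaction
with $v$ and with all other atoms is $O(\epsilon)$. Their interaction with each
other is $\alpha(\theta)\beta(\theta)+O(\epsilon)$. Letting $\epsilon\to0$
finishes the proof.
\end{proof}

Now let $2\le s\le n$, fix a matrix $J$ of size $(s-2)\times(s-2)$, and let
$g_{\rm s}$ denote the first $s-2$ components of $g$. An \emph{alternating
system} is a map $\Sigma:(v,g)\mapsto\binom z0+Pa$, where $z\in\R^{s-2}$ and
$a\in\R^2$ solve
\begin{equation}
\dot z=Jz+Va+g_{\rm s},\qquad\dot a=Uz+Qg,\qquad(z,a)(0)=v. \label{alt}
\end{equation}
The matrices $U,V,P,Q$ are smooth in $t$, and the sets
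\[
\mathcal W=\supp U\cup\supp Q,\qquad\mathcal R=\supp V\cup\supp P
\]
are required to be disjoint and not to contain $0$. When $s=2$ there is no $z$.

\begin{lemma}\label{lemAver}
Every map (\ref{sep}) is a limit of alternating systems in $[\,\cdot\,]_1$.
\end{lemma}

\begin{proof}
Define a smooth $1$-periodic $s\times s$ matrix $Y(\theta)$ as follows. For
each of the matrices $Z=e_se_j^\top$ and $Z=e_je_s^\top$, $1\le j\le s-2$,
choose a bump function $b$ that equals $1$ on some interval. Take the supports
disjoint and contained in $(0,1)$. Put $Y=I+bZ$ on $\supp b$, and $Y=I$
elsewhere. Then
\[
Y'Y^{-1}=\begin{pmatrix}0&V_1\\U_1&0\end{pmatrix},
\]
and $U_1$ and $V_1$ have disjoint supports.

Consider the values that $Y$ takes on its intervals of constancy. Their last
two rows together span $\R^s$, and so do the last two columns of their
inverses. By placing further bumps in these intervals, we obtain smooth
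periodic matrices $P_1$ and $Q_1$ with
\[
\int_0^1P_1\,(0\ \ I_2)\,Y\,d\theta=I_s,\qquad
\int_0^1Y^{-1}\binom0{I_2}Q_1\,d\theta=I_s,
\]
such that $U_1,V_1,P_1,Q_1$ have pairwise disjoint supports that avoid the
integers. For smooth $\hat P$ and $\hat Q$, take the alternating system with
\[
U=\tfrac1\epsilon U_1(\tfrac t\epsilon),\quad
V=\tfrac1\epsilon V_1(\tfrac t\epsilon),\quad
P=\hat P(t)P_1(\tfrac t\epsilon),\quad
Q=Q_1(\tfrac t\epsilon)\hat Q(t).
\]
The substitution $(z,a)=Y(t/\epsilon)\xi$ removes the terms of size
$1/\epsilon$. The remaining coefficients are smooth in $t$ and periodic in
$t/\epsilon$. Replacing them by their means gives
\[
\dot{\bar\xi}=\bar J\bar\xi+(Q_0+\hat Q)g,\qquad\bar\xi(0)=v,
\]
with output $(P_0+\hat P)\bar\xi$. The constant matrices $\bar J,P_0,Q_0$ do
not depend on $\hat P$ or $\hat Q$.

A mean-zero periodic function of $t/\epsilon$, multiplied by a function bounded
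in $C^1$, has integral $O(\epsilon)$ over every subinterval. By Gronwall's
inequality, $\|\xi-\bar\xi\|_0=O(\epsilon)(|v|+\|g\|_1)$. For the same reason,
the two output maps differ by $O(\epsilon)$ in $[\,\cdot\,]_1$. It remains to
choose $\hat P=\tilde Pe^{-\bar Jt}-P_0$ and
$\hat Q=e^{\bar Jt}\tilde Q-Q_0$.
\end{proof}

Next we realize alternating systems as limits of (\ref{yform}). Let
$r\in\{2,3\}$, and let $F$ be the $r\times r$ matrix with ones on the
superdiagonal and zeros elsewhere. The case $r=3$ is needed only for
Theorem \ref{thNeg}. The symbol $O(\cdot)$ now refers to $\omega\to\infty$.

\begin{lemma}\label{lemQS}
Let $M=M_\omega(t)$ be smooth and nonsingular, with
$\|M^{-1}\|_0=O(\omega^3)$ and $\|M-F\|_l=O(\omega^{-1})$ for every $l$. Let
$m$ be a positive multiple of $3$. Let $g$ and $\phi$ be smooth and
$\R^r$-valued, with $\|g\|_m,\|\phi\|_m\le1$ and $\phi$ flat at $T$. The
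following estimates hold uniformly in $g$ and $\phi$.

(a) There is a function $\bar u$ with
\[
\dot{\bar u}=M^{-1}\bar u+g+O(\omega^{3-m/3}),\qquad
\bar u=-\sum_{j\ge0}F^{j+1}g^{(j)}+O(\omega^{-1}).
\]

(b) If $\dot\zeta=M^{-1}\zeta+h$, then
\[
\Big|\Big\langle\zeta+\sum_{j\ge0}\delta^{(j)}F^{j+1}\zeta(0),\phi\Big\rangle\Big|
\le C\big(\omega^{-1}|\zeta(0)|+\|h\|_0+\omega^{-m/3}\|\zeta\|_0\big).
\]
\end{lemma}

\begin{proof}
Put $\mathcal Du=M\dot u$ and $\mathcal D^*\phi=-(M^\top\phi)'$. Since $F^3=0$,
the coefficients of $\mathcal D^3$ and $(\mathcal D^*)^3$ are $O(\omega^{-1})$
in every $C^l$. So those of $\mathcal D^m$ and $(\mathcal D^*)^m$ are
$O(\omega^{-m/3})$.

For (a), take $\bar u=-\sum_{j<m}\mathcal D^j(Mg)$. Then
$\dot{\bar u}=M^{-1}\bar u+g-M^{-1}\mathcal D^m(Mg)$.

For (b), put $\psi=\sum_{j<m}(\mathcal D^*)^j\phi$. Testing
$\zeta-\mathcal D\zeta=-Mh$ with $\psi$ gives
\[
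\langle\zeta,\phi\rangle=-\psi(0)^\top M(0)\zeta(0)-\langle Mh,\psi\rangle
+\langle\zeta,(\mathcal D^*)^m\phi\rangle .
\]
The claim follows, because
$\psi=\sum_j(-F^\top)^j\phi^{(j)}+O(\omega^{-1})$.
\end{proof}

Suppose that
\begin{equation}
N=\diag(J^{-1},F),\qquad s=n-r+2, \label{special}
\end{equation}
and split vectors accordingly, as in $g=(g_{\rm s},g_{\rm f})$. For data
$(y_0,g)$ put
\begin{equation}
u^0=-\sum_{j\ge0}F^{j+1}g_{\rm f}^{(j)},\qquad
\zeta_0=y_{0,\rm f}-u^0(0),\qquad
v=(y_{0,\rm s},\pi_0\zeta_0)\in\R^s, \label{vdef}
\end{equation}
where $\pi_0$ selects the last two coordinates. The vector $F\zeta_0$ is
determined by $\pi_0\zeta_0$, so we may define
\[
\Lambda(v,g)=\Big(0,\ u^0-\sum_{j\ge0}\delta^{(j)}F^{j+1}\zeta_0\Big).
\]
This is a causal system with memory zero, and $[\Lambda]_1<\infty$.

\begin{lemma}\label{lemOsc}
Assume (\ref{special}). Let $0\le k<\infty$ and $m=3k+39$, and let $\Sigma$ be
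an alternating system. For large $\omega$ there are smooth nonsingular matrices
$N_\omega(t)$ with $\|N_\omega-N\|_k\to0$ such that the solution maps
$K_\omega:(y_0,g)\mapsto y$ of (\ref{yform}) converge in $[\,\cdot\,]_m$ to
$(y_0,g)\mapsto\Lambda(v,g)+\Sigma(v,g)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an oscillator.} Let $A=\omega DA_1D^{-1}$, where
$D=\diag(\omega^{r-1},\dots,1)$ and
\[
A_1=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\ \ (r=2),\qquad
A_1=\begin{pmatrix}-6&-1&-6\\1&0&0\\0&1&0\end{pmatrix}\ \ (r=3).
\]
Then $A$ is the companion matrix of $c_\omega(\lambda)=\lambda^2+\omega^2$,
respectively of $c_\omega(\lambda)=(\lambda^2+\omega^2)(\lambda+6\omega)$.

For $r=2$ put $\pi=\iota=I_2$. For $r=3$ put
\[
\pi=\begin{pmatrix}1/(6\omega)&1&0\\-1/(36\omega^2)&0&1\end{pmatrix}.
\]
Its kernel is the eigenspace of $A$ for $-6\omega$. Let $\iota$ be the right
inverse of $\pi$ whose range is the invariant plane for $\pm\mathrm i\omega$.
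In both cases $\pi=\pi_0+O(\omega^{-1})$, and $\iota\pi$ is the spectral
projection onto that plane.

Let $\pi_1,\iota_1$ be the values of $\pi,\iota$ at $\omega=1$, and let
$D_2=\diag(\omega,1)$. Then
\[
e^{At}\iota=De^{A_1\omega t}\iota_1D_2^{-1},\qquad
\pi e^{-At}=D_2\pi_1e^{-A_1\omega t}D^{-1},
\]
and the middle factors are periodic in $\omega t$. Hence the $j$th derivatives
of both matrices are $O(\omega^{2+j})$. Also $\iota\pi=O(\omega^2)$.

\emph{Step 2: modulation of the amplitude.} Put $L=k+6$, so that $m/3=L+7$.
Choose a smooth $\beta:[0,T]\to[-1,1]$ equal to $0$ near $t=0$, to $1$ near
$\mathcal R$, and to $-1$ near $\mathcal W$. Set
\[
\rho=\omega^{L\beta},\qquad\gamma=\dot\rho/\rho=L\dot\beta\log\omega .
\]
Define $H(t)$ by Leibniz' rule for scalar functions $w$:
\[
\big((\rho w)^{(r-1)},\dots,\rho w\big)^\top
=\rho H\,\big(w^{(r-1)},\dots,w\big)^\top .
\]
The matrix $H$ is unipotent and triangular, and $H^{\pm1}=O(\log^2\omega)$.
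Near $0$, $\mathcal R$ and $\mathcal W$ we have $H=I$. The matrix
\[
\mathcal A=(\rho H)'(\rho H)^{-1}+HAH^{-1}
\]
is the companion matrix of the operator
$c_\omega(\partial_t-\gamma)=\partial_t^r+\sum_{j=1}^r\alpha_j\partial_t^{r-j}$.
In every $C^l$, $\omega^{-j}\alpha_j$ tends to the corresponding coefficient of
$c_1(\lambda)$, which is nonzero for $j=r$. The first $r-1$ rows of
$M=\mathcal A^{-1}$ are those of $F$, and its last row is
$-(1,\alpha_1,\dots,\alpha_{r-1})/\alpha_r$. So $M$ satisfies the assumptions
of Lemma \ref{lemQS}.

Put $R=\rho He^{At}\iota$ and $R^\dagger=\rho^{-1}\pi e^{-At}H^{-1}$. Then
\[
\dot R^\dagger=-R^\dagger\mathcal A,\qquad R^\dagger R=I_2,\qquad
RR^\dagger=H\iota\pi H^{-1}.
\]
Both matrices are $O(\omega^{L+3})$ on $[0,T]$. By the choice of $L$, and with
all derivatives up to order $k+1$,
\begin{equation}
R=O(\omega^{-3})\ \text{near }\mathcal W,\qquad
R^\dagger=O(\omega^{-3})\ \text{near }\mathcal R. \label{small}
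\end{equation}

\emph{Step 3: the perturbation.} Define
\[
\mathcal B=\begin{pmatrix}J&VR^\dagger\\RU&\mathcal A\end{pmatrix},\qquad
S=\big(I+P\,(0\ \ R^\dagger)\big)\Big(I+\binom0RQ\Big)^{-1}.
\]
At each instant at most one factor of $S$ differs from $I$, and $S(0)=I$. Let
$N_*=\diag(J^{-1},M)$. By (\ref{small}),
\begin{equation}
\|S-I\|_{k+1}=O(\omega^{-3}),\qquad
\mathcal B+S^{-1}\dot S=N_*^{-1}+Z,\quad\|Z\|_k=O(\omega^{-3}). \label{Z}
\end{equation}
Hence $N_\omega=S(I+N_*Z)^{-1}N_*S^{-1}$ is nonsingular for large $\omega$ and
tends to $N$ in $C^k$. Its inverse is $S\mathcal BS^{-1}+\dot SS^{-1}$. With
$y=S\tilde y$, equation (\ref{yform}) therefore becomes
\[
\dot{\tilde y}=\mathcal B\tilde y+S^{-1}g,\qquad\tilde y(0)=y_0 .
\]

\emph{Step 4: the limit.} Let $|y_0|+\|g\|_m\le1$ and $\|\phi\|_m\le1$, and
write $\tilde y=(z,u)$. We have $S^{-1}g=g+\binom0RQg+\varepsilon$, where
$\varepsilon=O(\omega^{-3})$ is supported in $\mathcal R$. Take $\bar u$ from
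Lemma \ref{lemQS}(a) for the input $g_{\rm f}$, and put $\zeta=u-\bar u$. Then
$\zeta(0)=\zeta_0+O(\omega^{-1})$ and
\[
\dot\zeta=\mathcal A\zeta+h,\qquad
h=R(Uz+Qg)+\varepsilon_{\rm f}+O(\omega^{-L-4}).
\]
For $a=R^\dagger\zeta$, the identities and bounds of Step 2 give
\[
\dot z=Jz+Va+g_{\rm s}+O(\omega^{-3}),\qquad
\dot a=Uz+Qg+O(\omega^{-1}),
\]
and $(z,a)(0)=v+O(\omega^{-1})$. The error terms do not involve the solution.
So $(z,a)$ is uniformly within $O(\omega^{-1})$ of the solution of (\ref{alt}).
In particular $h=O(\omega^{-3})$.

Write $\zeta=Ra+H\eta$, where $\eta=(I-\iota\pi)H^{-1}\zeta$. For $r=2$ we have
$\eta=0$. For $r=3$,
\[
\dot\eta=(\gamma-6\omega)\eta+(I-\iota\pi)H^{-1}h ,
\]
so $\eta=O(\omega^2)$. Thus $\zeta=O(\omega^{L+3})$ on $[0,T]$, and
$\tilde y=O(\omega^2)$ on $\mathcal W$. It follows that $(S-I)\tilde y$ is
$O(\omega^{-1})$ on $\mathcal W$. On $\mathcal R$ it equals
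$PR^\dagger u=Pa+O(\omega^{-3})$, and elsewhere it vanishes. Therefore
\[
y=\binom z0+Pa+\binom0{u^0+\zeta}+O(\omega^{-1})
\]
uniformly on $[0,T]$. Finally, Lemma \ref{lemQS}(b) shows that replacing
$\zeta$ by $-\sum_j\delta^{(j)}F^{j+1}\zeta_0$ changes $\langle y,\phi\rangle$
by $O(\omega^{-1})$.
\end{proof}

\begin{theorem}\label{thMain}
Let $\nu(N)\ge2$ and $0\le k<\infty$. A linear map
$G:\R^n\times\mathcal C\to\mathcal T'$ is the limit of a convergent
$C^k$-perturbation of $N$ if and only if it is a causal system with memory at
most $n$ and preserves equilibria. If $[G]_p<\infty$ for such a $G$, the
perturbation can be chosen so that $[G_i-G]_{m'}\to0$, where $m'$ depends only
on $k$ and $p$.
\end{theorem}

\begin{proof}
Necessity is Lemma \ref{lemNec}. For sufficiency we may assume $p\ge1$. Since
$G$ preserves equilibria, the formula
\[
K(x_0+f(0),\dot f)=G(x_0,f)+f
\]
defines a linear map $K$, and $[K]_p<\infty$. It is a causal system with the
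same memory bound as $G$. To check (ii), take $f=\int_0^tg$. To check (iii),
take $f=-\int_t^Tg$. Put $m=\max(2p+3,3k+39)$ and $m'=m+1$. It suffices to find
a smooth nonsingular matrix function arbitrarily close to $N$ in $C^k$ whose
solution map for (\ref{yform}) is arbitrarily close to $K$ in $[\,\cdot\,]_m$.

For this purpose we may replace $N$ by an arbitrarily close constant matrix,
and then change the basis. Write the nilpotent part of $N$ in strictly upper
triangular form. Make its $(1,2)$ entry nonzero, and put small nonzero numbers
in all its diagonal places except the first two. The result is similar to a
matrix (\ref{special}) with $r=2$ and $s=n$. So we may assume (\ref{special}).

The map $(y_0,g)\mapsto(v,g)$ in (\ref{vdef}) is now a bijection, and $v-y_0$
depends only on $g(0)$. Hence
\begin{equation}
K'(v,g)=K(y_0,g)-\Lambda(v,g) \label{Kprime}
\end{equation}
is a causal system with memory at most $s$, and $[K']_p<\infty$. By Lemmas
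\ref{lemDense} and \ref{lemAver}, there is an alternating system $\Sigma$
arbitrarily close to $K'$ in $[\,\cdot\,]_m$. Apply Lemma \ref{lemOsc} to
$\Sigma$ and take $\omega$ large.
\end{proof}

The perturbation $N-I/i$ of a nilpotent matrix has negative real eigenvalues.
In contrast with Theorem \ref{thTwo}, imposing this property at every instant
does not restore uniqueness in dimension three or more.

\begin{theorem}\label{thNeg}
Let $N$ be nilpotent, $n\ge3$ and $0\le k<\infty$. Let $G$ be a causal system
with memory at most $n-1$ that preserves equilibria, and suppose that
$G(x_*,0)=0$ for some nonzero $x_*\in\ker N$. Then $G$ is the limit of a
convergent $C^k$-perturbation of $N$ in which every $N_i(t)$ has $n$ distinct
negative real eigenvalues.
\end{theorem}

\begin{proof}
Define $K$ and $m$ as in the last proof. Choose a basis, with first vector
$x_*$, in which $N$ is strictly upper triangular. Make the entries $(1,2)$ and
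$(2,3)$ nonzero, and put small distinct negative numbers in the diagonal places
$4,\dots,n$. We may thus assume (\ref{special}) with $r=3$ and $s=n-1$, where
$\ker N=\R x_*$ and $J$ has distinct negative eigenvalues.

The map $(y_0,g)\mapsto(v,g)$ is onto, and its kernel is spanned by $(x_*,0)$.
The vector $v$ depends on $g$ only through $g(0)$ and $\dot g(0)$. Since
$K(x_*,0)=0$, formula (\ref{Kprime}) again defines a causal system with memory
at most $s$. As before, Lemmas \ref{lemDense}, \ref{lemAver} and \ref{lemOsc}
give a family $N_\omega\to N$ for which $\lim K_\omega$ is arbitrarily close to
$K$.

It remains to move the eigenvalues without changing this limit. Let
$E_1=\frac53e_3e_1^\top\in\R^{3\times3}$ and
$E_\omega=\diag(0,\omega^{-1}E_1)$. Put $\hat S=I+tE_\omega$ and
\[
\hat N_\omega=\hat S(I+N_\omega E_\omega)^{-1}N_\omega\hat S^{-1}.
\]
Then $\hat N_\omega\to N$ in $C^k$. Since $\hat S^{-1}\hat S'=E_\omega$, the
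solution map for $\hat N_\omega$ is
$(y_0,g)\mapsto\hat SK_\omega(y_0,\hat S^{-1}g)$. It has the same limit in
$[\,\cdot\,]_m$ as $K_\omega$, because $\hat S\to I$ in $C^\infty$.

For each $t$, the matrix $\hat N_\omega^{-1}$ is similar to
$N_\omega^{-1}+E_\omega$. By (\ref{Z}), this is similar to
$\diag(J,\mathcal A+\omega^{-1}E_1)+O(\omega^{-3})$. Conjugation by
$\diag(I,D)$ turns the last matrix into
\[
\diag(J,\omega C(t))+O(\omega^{-1}),\qquad C(t)=A_1+E_1+o(1),
\]
uniformly in $t$. The characteristic polynomial of $A_1+E_1$ is
\[
\lambda^3+6\lambda^2+11\lambda+6=(\lambda+1)(\lambda+2)(\lambda+3).
\]
So $\diag(J,\omega C(t))$ is diagonalized by real matrices that are bounded
together with their inverses. Its eigenvalues are negative, and they stay away
from zero and from each other. By Gershgorin's theorem, a disc of radius
$O(\omega^{-1})$ about each of them contains exactly one eigenvalue of
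$\hat N_\omega^{-1}(t)$. That eigenvalue is real, because the matrix is real.
\end{proof}

\begin{example}
For every $N$ with $\nu(N)\ge2$ and every finite $k$, Theorem \ref{thMain}
gives $C^k$-perturbations with each of the following limits.
\begin{enumerate}
\item[(a)] The solution operator $G_{\tilde N}$ for any other matrix
$\tilde N\in\R^{n\times n}$, singular or not.
\item[(b)] The map $x=-f+f^{(j)}$ for any $j\ge1$. So the number of
differentiations in the limit is not bounded by the dimension.
\item[(c)] The map $x=-f+\delta(t-T/2)(x_0+f(0))$, in which the initial value
produces an impulse long after the initial instant.
\end{enumerate}
If $N$ is nilpotent and $n\ge3$, Theorem \ref{thNeg} applies to (b), and also
to (a) whenever $\ker\tilde N\cap\ker N\ne\{0\}$.
\end{example}

\begin{example}\label{exExplicit}
For $N=0$ and $\R^2=\mathbb C$, the mechanism has a closed form, which shows
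that Theorem \ref{thCons} is sharp. Let $1\le k<\infty$. Let $P$ and $Q$ be
smooth complex functions with disjoint compact supports in $(0,T)$. Choose
$\beta$ as in the proof of Lemma \ref{lemOsc}, and put
\[
R=\omega^{(k-1/2)\beta(t)}e^{\mathrm i\omega t},\qquad
X=R\,\frac{1+P/R}{1+QR},\qquad N_\omega=X/\dot X .
\]
The $j$th derivatives of $P/R$ and $QR$ are $O(\omega^{j-k+1/2})$. Hence
$\dot X/X=\mathrm i\omega(1+\varepsilon)$, where
$\|\varepsilon\|_j=O(\omega^{j-k+1/2}+\omega^{-1}\log\omega)$, and so
$\|N_\omega\|_k=O(\omega^{-1/2})$.

The solution of (\ref{yform}) is $y=X(y_0+\int_0^tg/X)$. For large $\omega$,
\[
X=R+P+O(\omega^{1-2k}),\quad 1/X=1/R+Q+O(\omega^{1-2k}),\quad|1/X|\le2/|R| .
\]
Repeated integration by parts gives
$\int_\sigma^TR\phi\,dt=O(|R(\sigma)|/\omega)$ for $\phi\in\mathcal T$. So in
the outer factor $X$, only the term $P$ contributes to the limit. If
$g\in C^k$, then $k$ integrations by parts give
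$\int_0^tg/R=O(\omega^{-1/2}\log^k\omega)$ for $t\in\supp P$. Therefore, for
all $x_0$ and all $f\in C^{k+1}$,
\[
x\to-f+P(t)\Big(x_0+f(0)+\int_0^tQ\dot f\,d\sigma\Big).
\]
The reduced solution is $-f$. If $P$ and $Q$ are nonzero and $\supp Q$ precedes
$\supp P$, the limit differs from it even for some consistent data.
\end{example}

\section{Conclusions}

On a finite interval with smooth inputs, the limits of $C^k$-perturbations of
(\ref{red}) have been determined for every $N$ and every $1\le k\le\infty$. The
reduced system is the only limit when $k=\infty$ or when there is at most one
fast mode. Otherwise every causal system with memory at most $n$ that preserves
equilibria is a limit. For nilpotent $N$ and finite $k\ge1$, negative real
eigenvalues guarantee the reduced solution exactly when $n\le2$. For $n\ge3$,
Theorem \ref{thNeg} gives a large class of limits under this eigenvalue
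condition. Whether there are others remains open.

\end{document}
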